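# Learning to Share Subproblems from Exercises

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many problems can be solved efficiently only because the same subproblem arises many times and is solved once. Tadepalli's (2008) theory of learning from exercises leaves out such solutions, since it requires a problem to be more difficult than all its subproblems added together. We determine how far this requirement can be relaxed in layered domains with finite hypothesis spaces. Suppose that the target's solutions contain at most $L$ *distinct* problems. Then, unless NP = RP, no polynomial-time algorithm learns from exercises, even with two operators and at most two subproblems per level. We therefore let the teacher hand out *exercise sheets*, which show each subproblem at one level of one solution with probability $p$. We measure cost in oracle calls and operator applications, and give the learner black-box access to the operators. For constant accuracy and confidence, polynomially many operators, hypotheses of polynomial description length, and $L^{-1/25}\le p\le 1$, the optimal worst-case cost is $L^{\Theta(1/p)}$. Thus sharing can be taught at polynomial cost exactly when the sheets show a constant fraction of the pending subproblems. Both lower bounds allow the learner to output an arbitrary program that searches at test time.

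**Keywords:** Learning from exercises, speedup learning, problem reduction, dynamic programming, population recovery, lower bounds.

# 1 Introduction

A student who can do every part of a task may still do the whole task badly. Often the skill lies in treating the parts so that work done for one also serves the others. Dynamic programming depends on this skill, and so does the choice of lemmas in a long proof. In this paper, we ask whether it can be acquired by practicing on the parts.

Consider the integrals $S_n=\int x^ne^x\sin x\,dx$ and $C_n=\int x^ne^x\cos x\,dx$. Integration by parts reduces each of them to the pair $S_{n-1},C_{n-1}$. Written as a tree, the solution of $S_n$ has $2^{n+1}-1$ nodes. It contains only $2n+1$ distinct problems, so a solver that remembers its answers is fast. Its speed depends on the two reductions leading to the *same* pair. When a domain offers several valid reductions, this agreement is something that has to be learned.

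Natarajan (1989) introduced a model in which the teacher supplies unsolved subproblems, called exercises, in place of solutions. Tadepalli (2008) extended it to problem reduction. His problem solvers are *monotonic*: whenever $x$ is reduced to $x_1,\dots,x_j$,

$$\text{difficulty}(x)\ \ge\ 1+\sum_i \text{difficulty}(x_i). \tag{1}$$

The maximum difficulty $L$ then bounds the size of the solution tree. Given a suitable generalization routine, he shows that learning takes time polynomial in $L$. The integrals above have exponential difficulty in this sense. The natural improvement would be to let $L$ count distinct subproblems.

We make three contributions, all for domains whose problems are arranged in levels.

First, we show that this improvement is impossible in general unless NP = RP (Theorem 1). The hypothesis space in our example just picks one of two operators for each level. Under (1), the same space is learnable in polynomial time in every such domain (Proposition 1).

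Second, we show that a teacher can restore learnability without giving away any solutions. It suffices to hand out, as one sheet, a random fraction $p$ of the subproblems at one level of a solution. Every finite hypothesis space can then be learned to error $\epsilon$ with $(2L/\epsilon)^{O(1/p)}$ sheets and operator applications. This omits a factor polynomial in the number of operators and in the logarithms of the number of hypotheses and the inverse failure probability (Theorem 2).

Third, and this is our main result, the exponent is optimal up to a constant factor. For large $L$ and $L^{-1/25}\le p\le1$, every learner that uses the operators as black boxes has worst-case cost $L^{\Omega(1/p)}$ (Theorem 3). So no vanishing fraction is enough, however slowly it vanishes. The proof hides a small bias from the sheets and builds a domain in which this bias decides whether solutions stay small or grow exponentially.

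Section 2 gives the preliminaries, and Section 3 defines the learning model. Sections 4, 5 and 6 prove the three theorems. Section 7 discusses related work and limitations, and Section 8 lists open questions.

# 2 Preliminaries

A *layered domain* of height $H$ consists of a finite set of problems and $b$ operators. Every problem has a visible *level* in $\{0,\dots,H\}$. Problems of level 0 are trivially solved. An operator applied to a problem of level $l\ge1$ either fails or returns a set of subproblems of level $l-1$.

A *solution* of $x$ is obtained by choosing an operator for $x$, then one for each resulting subproblem of positive level, and so on, without any failure. A problem that arises several times is reduced only once. The *size* of the solution is the number of distinct problems in it. A program *solves* $x$ if it carries out the operator applications of some solution and outputs that solution.

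A *rule* for level $l$ maps the problems of that level to operators. A *hypothesis space* is a product $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of finite sets of rules, and we write $F=\max_l|\mathcal F_l|$. Any finite set of maps from problems to operators is contained in the product of its restrictions to the levels.

A problem solver $g=(g_1,\dots,g_H)$ chooses its operators by these rules. Its behavior on problems of level $l$ depends only on $g_1,\dots,g_l$. We write $R_g(y)$ for the set of problems that it generates from $y$, including $y$.

Both lower bounds use two operators, named 0 and 1, and the space $\mathcal F_{\rm seq}$ in which each rule is constant. A member of $\mathcal F_{\rm seq}$ is simply a sequence of $H$ operators.

# 3 A Model of Learning with Shared Subproblems

The *natural* problems have level $H$ and are drawn from an unknown distribution $P$. An unknown target $f\in\mathcal F$ solves every natural problem $x$, with $|R_f(x)|\le L$. We assume $H\le L$.

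The *agenda* $Y_l(x)$ is the set of problems of level $l$ in $R_f(x)$. These are the problems still pending once the target has reduced everything at higher levels. We consider two oracles, each of which draws a fresh $x\sim P$ on every call.

- EXERCISE returns a uniformly random node of the target's solution of $x$, unfolded into a tree. This is Tadepalli's oracle. Theorem 1 also holds if it returns a uniformly random member of $R_f(x)$.
- SHEET$(l)$, at *rate* $p$, returns a set that contains each member of $Y_l(x)$ independently with probability $p$.

A sheet is confined to one level, so it never displays a reduction made by the target.

**Definition 1** *A* learner *is given $\mathcal F,H,L,\epsilon,\delta$ and, if it uses sheets, $p$. It may call its oracle and draw unsolved natural problems. With probability at least $1-\delta$, it must output a program that solves a random natural problem with probability at least $1-\epsilon$. Its* cost *is the maximum total number of draws and operator applications made during training and on one test problem. It is a* black-box *learner if it and its output use the domain only by applying operators to problems that they have already received or generated.*

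The output need not belong to $\mathcal F$. It may search, and its solutions may be much larger than $L$. The cost must count operator applications as well as draws, since a learner with unlimited search needs no teacher.

For comparison, we first record what happens under (1), which bounds the size of the solution tree (Tadepalli, 2008, Proposition 1). The argument is that of policy search by dynamic programming (Bagnell, Kakade, Schneider, & Ng, 2003). In statements about running time, operators, rules and arithmetic take unit time.

**Proposition 1** *If the target's solution trees have at most $L$ nodes, then $\mathcal F$ can be learned from EXERCISE in time polynomial in $L$, $F$, $1/\epsilon$ and $\ln(1/\delta)$.*

**Proof:** Let $K=\lceil 2L/\epsilon\rceil$ and $\alpha=\epsilon/(4HL)$. Let $c_g(y)=\min(1,t/K)$, where $t$ is the number of nodes in the solution tree of $y$ under $g$, and $t=\infty$ if $g$ fails. This takes at most $K$ operator applications to compute. For a random exercise $y$, let $q_l$ be the probability that $y$ has level $l$, and let

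$$C_l(g)=E\big[c_g(y)\,\mathbf 1\{y\text{ has level }l\}\big].$$

For $l=1,\dots,H$, choose $h_l\in\mathcal F_l$ to minimize an estimate of $C_l(h_1,\dots,h_l)$. Polynomially many fresh exercises make all the estimates accurate to within $\alpha$, with probability at least $1-\delta$.

The value of $c_g$ at a node is at most $1/K$ plus the sum of its values at the children. In the target's tree, the children of the nodes of level $l$ are exactly the nodes of level $l-1$. Comparing $h_l$ with $f_l$ therefore gives

$$C_l(h)\le C_{l-1}(h)+q_l/K+2\alpha .$$

Since $C_0(h)=q_0/K$, we get $C_H(h)\le 1/K+2H\alpha$. The root is chosen as the exercise with probability at least $1/L$, so $E_{x\sim P}[c_h(x)]\le L\,C_H(h)\le\epsilon$. Hence, with probability at least $1-\epsilon$, $h$ solves $x$ with fewer than $K$ nodes. □

# 4 Learning from Single Exercises

The proof above adds up the costs of subproblems. With sharing, that sum can be exponentially larger than the true cost. The next theorem shows that no other algorithm gets around this difficulty.

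**Theorem 1** *Unless NP = RP, there is no learner for $\mathcal F_{\rm seq}$ from EXERCISE, with $\epsilon=\delta=1/4$, such that both the learner and its output run in time polynomial in $L$ and in the lengths of the problems and the domain specification. This holds even if the learner is given the specification, no operator ever fails, and every agenda has at most two members.*

**Proof:** We reduce from Subset Sum. Given positive integers $a_1,\dots,a_k$ and $s$, we seek $\theta\in\{0,1\}^k$ with $\sum_j\theta_ja_j=s$. Let $Q$ be the least power of two exceeding $s+\sum_j a_j$. Let $z$ range over vectors modulo $Q$ with coordinates $(d,i)$, where $1\le d\le k$ and $i\in\{1,2\}$. Write $e_{d,i}$ for the unit vectors.

The problems are the *hubs* $(d,z)$ for $0\le d\le k$, and the *strands* $(d,i,j,z)$ for $1\le d\le k$, $i\in\{1,2\}$ and $0\le j<k$. We read $(d,i,k,z)$ as the hub $(d-1,z)$. Hubs with $d=0$ are trivial. For $d\ge 1$, operator $o\in\{0,1\}$ acts by

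$$(d,z)\ \to\ \{(d,1,0,z-se_{d,1}),\ (d,2,0,z-se_{d,2})\},$$

$$(d,i,j-1,z)\ \to\ \{(d,i,j,z+o\,a_je_{d,i})\}.$$

This domain is layered, with height $k(k+1)$. A natural problem is a hub $(k,z)$ with $z$ uniform.

Suppose $\theta$ solves the Subset Sum instance. Let the target apply $\theta_j$ at the $j$th step of every strand. Both strands of $(d,z)$ then arrive at $(d-1,z)$. So the agendas have at most two members, and $L=k(2k+1)+1$.

The position of an exercise, given by $d$ or by $(d,i,j)$, has a known distribution that does not depend on $\theta$. Given the position, the vector in the exercise is a fixed translate of $z$, and hence is uniform. We can therefore simulate EXERCISE without knowing $\theta$.

Now take any solution of $(k,z)$ in which the operators along no strand spell a solution of the Subset Sum instance. Passing through strand $i$ of a hub $(d,\cdot)$ then changes coordinate $(d,i)$ by a nonzero amount, and changes no other coordinate. The $2^{k-1}$ choices of $i$ for $d=k,\dots,2$ thus lead to distinct hubs. So every solution of size less than $2^{k-1}$ contains a solution of the Subset Sum instance.

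Run the learner on simulated exercises, and run its output on a random natural problem, both under their polynomial time bounds. Accept if some strand of the returned solution spells a subset of sum $s$. For large $k$, a solvable instance is accepted with probability at least $9/16$, less a negligible sampling error. An unsolvable instance is never accepted. □

One worked solution would reveal the target in this domain. The exercises fail because the two strands of a hub are never seen together.

# 5 Learning from Exercise Sheets

A sheet lets the learner see some subproblems together. But the cost of an agenda is the size of a *union* of solutions, and the learner sees only some of the sets in the union.

We deal with this in two steps. First we turn the size of the union into the probability of an event. Declare each problem a *trap* independently with probability $1/K$. Say that $g$ *loses* $y$ if $g$ fails on $y$ or $R_g(y)$ contains a trap. If $g$ solves every member of $Y$, it loses none of them with probability

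$$(1-1/K)^{\left|\bigcup_{y\in Y}R_g(y)\right|}.$$

A shared subproblem is charged only once here.

Second, we estimate the probability that no member of the agenda is lost from the number of lost members on the sheet. For this we use the smoothed estimator of Orlitsky, Suresh, and Wu (2016), which Polyanskiy, Suresh, and Wu (2017) applied to population recovery. We include its short analysis.

**Lemma 1** *For $0<p\le1$ and $0<\alpha<1$, there is a function $\phi$ on the nonnegative integers such that $|\phi|\le\alpha^{-2/p}$ and, for every $n\ge0$,*

$$\big|E\,\phi(\mathrm{Bin}(n,p))-\mathbf 1\{n=0\}\big|\le\alpha .$$

**Proof:** Let $X$ be Poisson with mean $r=2\ln(1/\alpha)$. Put $\phi(j)=(1-1/p)^j\Pr[X\ge j]$, with $\phi(0)=1$. Then $|\phi(j)|\le E[p^{-X}]=e^{r(1/p-1)}\le\alpha^{-2/p}$. The case $n=0$ is immediate. For $n\ge1$,

$$E\,\phi(\mathrm{Bin}(n,p))=(1-p)^n\,E\sum_{j\le X}(-1)^j\binom nj=(1-p)^n\,E\left[(-1)^X\binom{n-1}{X}\right].$$

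The last expectation is $e^{-r}\Lambda_{n-1}(r)$, where $\Lambda_m(r)=\sum_j\binom mj(-r)^j/j!$ is the Laguerre polynomial. It satisfies $|\Lambda_m(r)|\le e^{r/2}$ for $r\ge0$ (Abramowitz & Stegun, 1964, 22.14.12). So the error is at most $e^{-r/2}=\alpha$. □

The algorithm in Figure 1 chooses the rules in increasing order of level. It uses

$$K=\lceil4L/\epsilon\rceil,\qquad \alpha=\frac{\epsilon}{16H},\qquad m=\left\lceil2\alpha^{-2-4/p}\ln\frac{4HF}{\delta}\right\rceil .$$

```
01 procedure SheetLearner
02   for l := 1 to H do
03     score(g) := 0 for every rule g in F_l;
04     repeat m times
05       U := SHEET(l);
06       start a fresh set of traps, tossing the coin for
           each problem when it is first generated;
07       for each y in U and each operator o do
08         apply o to y and continue with h_1, ..., h_{l-1},
             stopping at the first failure or trap (y included);
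09         lost(y,o) := 1 if the run was stopped, else 0;
10       for each g in F_l do
11         score(g) := score(g) + phi(sum over y in U of lost(y,g(y)));
12     h_l := a rule of maximum score;
13   output h = (h_1, ..., h_H), cut off after K operator applications;
14 end SheetLearner
```

Figure 1: Learning from exercise sheets. All runs for one sheet use the same traps.

**Theorem 2** *For every layered domain, hypothesis space $\mathcal F$ and rate $0<p\le1$, SheetLearner, with a cutoff on the length of its runs, is a black-box learner of cost*

$$(2L/\epsilon)^{O(1/p)}\,\big(b\ln(4F/\delta)\big)^2 .$$

*Its running time is polynomial in this cost and $F$. Its output is a member of $\mathcal F$, limited to $\lceil4L/\epsilon\rceil$ operator applications.*

**Proof:** Let $V_l(g)$ be the probability, over $x\sim P$ and the traps, that $g$ loses no member of $Y_l(x)$.

Fix $x$, the traps and a candidate solver. Whether $y$ is lost does not depend on what else is on the sheet. So if $n$ members of the agenda are lost, the number lost on the sheet is $\mathrm{Bin}(n,p)$. By Lemma 1, each term added in line 11 has mean within $\alpha$ of $V_l(h_1,\dots,h_{l-1},g)$.

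By Hoeffding's inequality, an average of $m$ such terms differs from its mean by more than $\alpha$ with probability at most $2\exp(-m\alpha^{2+4/p}/2)\le\delta/(2HF)$. Hence, with probability at least $1-\delta/2$, for all $l$,

$$V_l(h)\ \ge\ V_l(h_1,\dots,h_{l-1},f_l)-4\alpha. \tag{2}$$

The rule $f_l$ does not fail on $Y_l(x)$, and the subproblems it produces form exactly the set $Y_{l-1}(x)$. So $(h_1,\dots,h_{l-1},f_l)$ loses a member of $Y_l(x)$ only if $Y_l(x)$ contains a trap or $h$ loses a member of $Y_{l-1}(x)$. Thus

$$V_l(h_1,\dots,h_{l-1},f_l)\ \ge\ V_{l-1}(h)-E|Y_l(x)|/K. \tag{3}$$

Also $V_0(h)\ge1-E|Y_0(x)|/K$. The agendas partition $R_f(x)$, so (2) and (3) give

$$V_H(h)\ \ge\ 1-L/K-4H\alpha\ \ge\ 1-\epsilon/2 .$$

If $h$ fails on $x$ or $|R_h(x)|\ge K$, then $h$ loses $x$ with probability at least $1-(1-1/K)^K\ge1/2$. Such problems $x$ therefore have total probability at most $\epsilon$.

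It remains to bound the cost. Line 08 makes at most $Z=HmLb$ runs. The order in which a run would expand its problems does not depend on the current traps. So the run exceeds $K\lceil\ln(2Z/\delta)\rceil$ operator applications with probability at most $\delta/(2Z)$. Aborting when this happens adds at most $\delta/2$ to the failure probability. The cost is then $O(ZK\ln(2Z/\delta))$, which is within the stated bound because $H\le L$. □

# 6 A Lower Bound for Exercise Sheets

**Theorem 3** *Let $L$ be sufficiently large, and let $L^{-1/25}\le p\le1$. Every black-box learner for $\mathcal F_{\rm seq}$ from sheets of rate $p$, with $\epsilon=\delta=1/4$, has worst-case cost at least $L^{1/(1000p)}$. This holds even if no operator ever fails.*

The factor $1/p$ arose in Theorem 2 from estimating a probability to within $\alpha\approx\epsilon/H$. To prove Theorem 3, we must make such accuracy necessary for a learner that is content with solutions far larger than the target's. A bias of order $1/\mathrm{poly}(L)$ has to separate solutions of size $L$ from solutions of size $L^{\Omega(1/p)}$. The separation must also survive search, in which the learner tries many reductions for each subproblem and keeps the luckiest.

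We first construct the bias, then a domain that amplifies it, and finally show that the learner cannot locate it. Throughout, $k\ge2$ and $N\ge2k$ are integers to be chosen at the end.

## 6.1 A bias that few coordinates cannot reveal

The following lemma is a form of the known limits on approximate inclusion-exclusion (Linial & Nisan, 1990; Kahn, Linial, & Samorodnitsky, 1996; Buhrman, Cleve, de Wolf, & Zalka, 1999). We give a direct proof.

**Lemma 2** *There are distributions $\mu^-$ and $\mu^+$ on $\{0,1\}^N$, and a number $\beta$ with $\frac14N^{-1/2}e^{-2k^2/N}\le\beta\le\frac12$, such that*

*(a) any set of fewer than $k$ coordinates has the same joint distribution under both, and*

*(b) a vector drawn from $\mu^\pm$ is nonzero with probability $\frac12\pm\beta$.*

**Proof:** Given an angle $\psi$, let the $N$ bits be independent, each equal to 1 with probability $\sin^2\psi$. Let $\nu^+$ be the resulting distribution when $\psi$ is uniform on $[0,\pi)$. Let $\nu^-$ be the distribution when $\psi$ is uniform on $\{0,\pi/k,\dots,(k-1)\pi/k\}$. For an integer $r$, the mean of $e^{2\mathrm ir\psi}$ is $\mathbf 1\{r=0\}$ in the first case and $\mathbf 1\{k\text{ divides }r\}$ in the second.

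Given $\psi$, the probability of a pattern on fewer than $k$ coordinates is a polynomial of degree less than $k$ in $\cos2\psi$. Hence $\nu^+$ and $\nu^-$ satisfy (a).

Let $a^\pm$ be the probability of a nonzero vector under $\nu^\pm$. Each bit equals 1 with probability $1/2$, so $1\le a^++a^-\le2$. Given $\psi$, the zero vector has probability

$$\cos^{2N}\psi=4^{-N}\sum_{r=-N}^N\binom{2N}{N+r}e^{2\mathrm ir\psi}.$$

Keeping the terms $r=\pm k$ gives $a^+-a^-\ge2\cdot4^{-N}\binom{2N}{N+k}$. Now $\binom{2N}{N}\ge4^N/(2\sqrt N)$, and

$$\binom{2N}{N}\Big/\binom{2N}{N+k}=\prod_{j=1}^k\Big(1+\frac{2j-1}{N-j+1}\Big)\le e^{2k^2/N}.$$

So $a^+-a^-\ge N^{-1/2}e^{-2k^2/N}$.

Let $\mu^\pm$ draw from $\nu^\pm$ with probability $1/(a^++a^-)$, and return the zero vector otherwise. Then (a) still holds, and (b) holds with $\beta=(a^+-a^-)/(2(a^++a^-))$. □

## 6.2 A domain that amplifies the bias

Set

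$$J=\lceil k/\beta\rceil,\qquad B=kJ+1,\qquad M=\lceil4kB/\beta\rceil,\qquad H=B(k+1).$$

A *route* is a string in $\{0,1\}^k$. A *world* of *depth* $d$ is a sequence of $d$ routes, where $0\le d\le B$. We write $w\rho$ for the world $w$ extended by the route $\rho$. An *instance* has the following problems.

- The empty world has one *common hub*, called the root.
- The world $w\rho$ has $M$ common hubs. It also has two *private hubs* $(u,\rho,1)$ and $(u,\rho,2)$ for every hub $u$ of $w$. Different worlds have no hubs in common.
- Every hub $u$ of depth less than $B$ has *strands* $(u,i,\sigma)$, where $1\le i\le N$ and $\sigma$ is a binary string of length less than $k$. Their depth is that of $u$.

Hubs of depth $B$ are trivial. Every other hub $u$ has a vector of *marks* $\chi(u,\rho)\in\{0,1\}^N$ for each route $\rho$. If $u$ belongs to the world $w$, operator $o\in\{0,1\}$ acts as follows.

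1. It reduces $u$ to the $N$ strands $(u,i,\sigma)$ with $\sigma$ empty.
2. If $|\sigma|<k-1$, it reduces $(u,i,\sigma)$ to $(u,i,\sigma o)$.
3. If $|\sigma|=k-1$, the strand *completes* the route $\rho=\sigma o$. It is reduced to all the common hubs of $w\rho$, together with $(u,\rho,1)$ and $(u,\rho,2)$ if $\chi(u,\rho)_i=1$.

The instance is layered, with height $H$, and no operator fails.

Fix a *secret* route $\theta$. In a *random instance*, the vectors $\chi(u,\rho)$ are independent, with distribution $\mu^-$ if $\rho=\theta$ and $\mu^+$ otherwise. The target $f_\theta\in\mathcal F_{\rm seq}$ applies operator 0 to hubs and sends every strand along $\theta$.

Suppose that all the strands of $n$ given hubs of one world follow the same route. By Lemma 2(b), the number of hubs that they produce is distributed as

$$M+2\,\mathrm{Bin}\big(n,\tfrac12-\beta\big)\ \text{ on the secret route},\qquad M+2\,\mathrm{Bin}\big(n,\tfrac12+\beta\big)\ \text{ on any other}. \tag{4}$$

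So the number of hubs stays bounded on the secret route and grows geometrically on the others. A solver can stop this growth by sending each strand along a route on which it is unmarked. But different routes lead to different worlds, and worlds never merge. The next lemma shows that every combination of these two strategies is expensive.

Call an instance *regular* if

- (R1) the target's solution of the root has at most $M/\beta$ hubs at each depth, and
- (R2) every solution of the root in which no strand completes $\theta$ contains at least $2^k$ nontrivial hubs.

**Lemma 3** *A random instance is regular with probability at least $1-2^{-k}$.*

**Proof:** Suppose the target has $n\le M/\beta$ hubs at some depth. By (4), the expected number at the next depth is $M+(1-2\beta)n\le M/\beta-M$. For that number to exceed $M/\beta$, the binomial variable must exceed its mean by $M/2$. By Hoeffding's inequality, this has probability at most $e^{-M^2/(2n)}\le e^{-M\beta/2}$. So (R1) fails with probability at most $Be^{-2kB}$.

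For a set $A$ of hubs of one world, let $\Gamma_\rho(A)$ be the set of hubs produced when all their strands follow $\rho$. Take a world $w$ and routes $\rho_1,\dots,\rho_j\ne\theta$, with $j\ge1$, such that $w\rho_1\cdots\rho_j$ has depth at most $B$. Let $A_0$ be the set of common hubs of $w$, and let $A_i=\Gamma_{\rho_i}(A_{i-1})$. We want

$$|A_j|\ \ge\ (1+\beta)\,|A_{j-1}|. \tag{5}$$

The set $A_{j-1}$ is determined by marks at smaller depths than its own. Condition on it, and let $n$ be its size. By (4), inequality (5) fails only if the binomial variable falls below its mean by $(M+\beta n)/2$. This has probability at most

$$\exp\big(-(M+\beta n)^2/(2n)\big)\le e^{-2M\beta}\le e^{-8kB}.$$

There are at most $B2^{kB+1}$ choices of $w,\rho_1,\dots,\rho_j$. Hence (R1) and all the inequalities (5) hold, except with probability at most

$$Be^{-2kB}+B2^{kB+1}e^{-8kB}\le2Be^{-2kB}\le2^{-k}.$$

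We now deduce (R2) from (5). Fix a solution in which no strand completes $\theta$. Call a world *used* if the solution contains one of its hubs. A used world $w\rho$ was entered by a strand of a hub of $w$ that completed $\rho$. So $w$ is used, $\rho\ne\theta$, and the solution contains all the common hubs of $w\rho$. The used worlds thus form a tree, in which every world of depth less than $B$ has a child.

If $w\rho$ is the only child of $w$ in this tree, all strands of the solution's hubs in $w$ follow $\rho$. So whenever the solution contains a set $A$ of hubs of $w$, it also contains $\Gamma_\rho(A)$.

There are two cases. Suppose first that some used world of depth at most $(k-1)J$ has only one used descendant at distance $J$. Then the tree is a path between these two worlds. Applying (5) along this path shows that the solution has at least $(1+\beta)^J\ge2^{\beta J}\ge2^k$ hubs in the lower world, whose depth is at most $kJ$.

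Otherwise, the number of used worlds at least doubles from depth $iJ$ to depth $(i+1)J$, for each $i<k$. Then there are at least $2^k$ used worlds of depth $kJ$. In both cases the hubs counted are nontrivial, since $kJ<B$. □

In a regular instance, every agenda has at most $NM/\beta$ members. We have $B\le3k^2/\beta$, $M\le15k^3/\beta^2$ and $H+1\le6k^3/\beta$. So the target's solution has size at most

$$L_0:=(H+1)NM/\beta\ \le\ 90k^6N/\beta^4\ \le\ 23040\,k^6N^3e^{8k^2/N}. \tag{6}$$

## 6.3 The sheets do not reveal the secret

We state the next lemma for a slightly wider class of oracles. Call a sheet oracle *symmetric* if it chooses the size of the sheet from a distribution that depends only on the size of the agenda, and then returns a uniformly random subset of that size. The oracle of rate $p$ is symmetric.

**Lemma 4** *Let $L\ge L_0$, and let the sheet oracle be symmetric. Suppose that, for every agenda and any $N$ given members of it, the sheet contains $k$ or more of them with probability at most $2^{-k}$. Then every black-box learner for $\mathcal F_{\rm seq}$ with $\epsilon=\delta=1/4$ has worst-case cost at least $2^k/(4L)$.*

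**Proof:** Choose $\theta$ uniformly. Let the domain be the disjoint union of $2^{3k}$ independent random instances with secret $\theta$, each conditioned on being regular. Let $P$ be uniform on their roots. Name the problems of each level by a uniformly random numbering. The learner sees only names and levels, and sets are presented in the order of their names. By (6), $f_\theta$ is a legal target in every such domain.

Suppose a learner has cost $T$, where $1\le T<2^k$. Regard training and testing as a single experiment with at most $T+1$ draws, the last being the test problem. The test problem is solved with probability at least $9/16$.

Say that the experiment *tries* a route $\rho$ if it applies an operator to a hub and also makes the $k$ applications that take some strand of that hub along $\rho$. Say that it *hits* if it tries $\theta$. By (R2) and $T<2^k$, solving the test problem requires a hit. We bound the probability of a hit by changing the experiment three times.

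*Step 1: distinct instances.* Let every draw use a new instance. The instances are identically distributed and the names are random, so this amounts to conditioning on no instance being drawn twice. It changes the probability of a hit by at most $(T+1)^22^{-3k}\le2^{-k}$.

*Step 2: no conditioning.* Let the drawn instances be random instances that are not conditioned on regularity. By Lemma 3, this changes the probability by at most $(T+1)2^{-k}$.

*Step 3: no bias below the draw.* Suppose a draw is made at a level whose problems have depth $d$. The agenda at this level depends only on the marks of hubs of depth less than $d$. Generate these marks, and then the sheet, as before. Now generate the marks of all hubs of depth at least $d$ from $\mu^+$, *including those for the route $\theta$*. A natural problem is treated as a draw with $d=0$ that shows the root.

Call a sheet *crowded* if it contains $k$ or more strands of one hub. By (4) and induction, the expected number of the target's hubs at any depth is at most $M/\beta\le L$. So each sheet is crowded with probability at most $L2^{-k}$.

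We couple the experiments before and after Step 3 so that they agree until there is a hit or a crowded sheet. Use the same names and the same random bits for the learner. In each drawn instance, use the same marks at depths less than $d$, the same sheet, and the same vectors $\chi(u,\rho)$ for $\rho\ne\theta$. This leaves two kinds of vectors $\chi(u,\theta)$.

- The draw is at a level of strands and $u$ has depth $d$. The learner never obtains $u$, which lies above the sheet. It can observe only those coordinates of $\chi(u,\theta)$ whose strands are on the sheet. If the sheet is not crowded, Lemma 2(a) lets us make these coordinates equal in the two experiments, independently for each $u$.
- The hub $u$ lies at or below the level of the draw. Its strands can be obtained only from $u$ itself. So observing any coordinate of $\chi(u,\theta)$ is a hit.

Step 3 therefore changes the probability of a hit by at most $TL2^{-k}$.

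After Step 3, everything that the learner sees is independent of $\theta$. Indeed, by (4), the distribution of the number of the target's hubs at depth $d$ does not depend on $\theta$. The sheet is selected symmetrically from these hubs or from their strands. All its members lie in the same world and, if they are strands, carry the same string $\sigma$. Delete this common history from the description of every problem reachable from the sheet. What remains, including the action of the operators, is determined by the selection and by independent marks from $\mu^+$. The random names do not reveal the deleted history.

The learner's transcript determines the routes that were tried, and there are at most $T$ of them. So the last experiment hits with probability at most $T2^{-k}$. Adding up,

$$\frac9{16}\ \le\ \big(1+(T+1)+TL+T\big)2^{-k}\ \le\ 2TL\,2^{-k},$$

where we used $L\ge4$. Hence $T\ge2^k/(4L)$. □

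**Proof of Theorem 3:** If $p>1/600$, then $L^{1/(1000p)}\le L^{0.6}$. A chain of $L$ problems already forces $L-1$ operator applications. So let $p\le1/600$, and choose

$$k=\left\lfloor\frac{\ln L}{200p}\right\rfloor,\qquad N=\left\lfloor\frac{k}{6p}\right\rfloor .$$

Then $N\ge k/(12p)\ge2k$, and so $8k^2/N\le96pk\le0.48\ln L$. Since $1/p\le L^{1/25}$, we also have $k^6N^3\le L^{0.48}\ln^9L$. By (6), $L_0\le23040\,L^{0.96}\ln^9L$, which is at most $L$ for large $L$.

A sheet contains $k$ or more of $N$ given problems with probability at most

$$\binom Nkp^k\le(eNp/k)^k\le(e/6)^k\le2^{-k}.$$

By Lemma 4, the cost is at least

$$\frac{2^k}{4L}\ \ge\ \frac18\,L^{\frac1{300p}-1}\ \ge\ \frac18\,L^{\frac1{600p}}\ \ge\ L^{\frac1{1000p}}$$

for large $L$. □

**Corollary 1** *Let $\epsilon=\delta=1/4$, and let $b$ and $\ln F$ be bounded by a polynomial in $L$. For $L^{-1/25}\le p\le1$, the optimal worst-case cost of black-box learning from sheets in layered domains is $L^{\Theta(1/p)}$. For an arbitrary rate $p=p(L)>0$, this cost is polynomial in $L$ if and only if $p$ is bounded below by a positive constant.*

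**Proof:** Combine Theorems 2 and 3. Sheets of rate less than $L^{-1/25}$ can be simulated by discarding exercises from sheets of rate $L^{-1/25}$. So the lower bound for that rate applies to them too. □

**Corollary 2** *Suppose each sheet is a uniformly random subset of $r\le L^{1/12}/6$ members of the agenda, or the whole agenda if it is smaller. Then black-box learning of $\mathcal F_{\rm seq}$ with $\epsilon=\delta=1/4$ has worst-case cost $2^{\Omega(L^{1/12})}$.*

**Proof:** Take $k=\lfloor L^{1/12}/5\rfloor$ and $N=k^2$. Then (6) gives $L_0\le23040\,e^8k^{12}\le L$. For large $L$, no sheet has $k$ members, so Lemma 4 applies. □

# 7 Discussion and Related Work

Natarajan (1989) and Tadepalli (2008) give sufficient conditions for learning from exercises. Our lower bounds do not contradict their theorems, but they identify what condition (1) provides. It bounds the cost of a set of subproblems by a sum of individual costs, and a sum can be estimated from one term at a time. The other obstacles that Tadepalli discusses, dead ends and large gaps between stages, are absent from our hard domains. Every operator succeeds, and successive levels are one operator apart. The only difficulty is to choose reductions that agree with one another.

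In reinforcement learning, exercises correspond to resets to a given distribution of states (Kakade & Langford, 2002). SheetLearner takes its level-by-level organization from policy search by dynamic programming (Bagnell et al., 2003). For $p=1$, it is essentially that algorithm with agendas as states.

The closest lower bounds we know are those of Krishnamurthy, Li, and Sekhari (2025) and Li (2026). Li proves bounds of $\exp(\Omega(H))$ and $\exp(\Theta(\sqrt H))$ for realizable policy classes under two coverage conditions, with the lower bounds stated for proper deterministic learners. These constructions mislead the learner with reset states that the optimal policy does not visit. Every one of our exercises comes from the target's own solution, and our learners may be randomized, revisit problems, and output any search program. Hiding states behind random names is a standard device in this literature (Sekhari, Dann, Mohri, Mansour, & Sridharan, 2021), and Li also repeats one secret string in successive blocks.

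The exponent $1/p$ comes from lossy population recovery, the problem of estimating a distribution from samples with erased coordinates (Dvir, Rao, Wigderson, & Yehudayoff, 2012; Moitra & Saks, 2013). If coordinates survive with a fixed probability $p$, accuracy $\alpha$ takes $\alpha^{-2\max\{1,(1-p)/p\}}$ samples, up to logarithmic factors (Polyanskiy et al., 2017; see also De, O'Donnell, & Servedio, 2017). Lemmas 1 and 2 are versions of known results, and we claim no novelty for them. The traps resemble the coordinated sampling used to estimate the size of a union (Gibbons & Tirthapura, 2001).

Those estimation results do not by themselves limit a learner. At constant accuracy, estimation takes only $2^{O(1/p)}$ samples, which is polynomial even for $p=1/\log L$. The main new step is Lemma 3. It turns an inverse-polynomial bias into an exponential gap that holds for *all* solutions avoiding the secret route, while the target's solution stays small.

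It has long been known that finding a cheapest solution of an AND/OR graph is NP-hard (Sahni, 1974). Theorem 1 adds that exact exercises can be useless for this task, even when solutions of any polynomial size are accepted. Sonoda, Akiyama, and Uezato (2026) study the statistical benefit of shared subarguments when a theorem prover is trained on proofs. Our learner sees no solutions and has to discover the sharing.

Our results have several limitations. They are worst-case results, and the hard domains are artificial. Theorem 3 applies to black-box learners, and its operators return many subproblems, although never more than $L$. Theorem 1 has neither restriction, but it concerns single exercises and assumes NP ≠ RP. Finally, SheetLearner enumerates each $\mathcal F_l$, so its running time depends polynomially on $F$, although its cost depends only on $\ln F$.

# 8 Conclusions and Future Work

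In layered domains, single exercises suffice to teach a solver whose solution trees are small. When small solutions depend on sharing, subproblems must in general be practiced together. For black-box learners, showing a fraction $p\ge L^{-1/25}$ of the pending subproblems leads to a worst-case cost of $L^{\Theta(1/p)}$.

Several questions remain. We have not matched the constants in the two exponents, and we do not know whether the transition at $p=1/2$ in population recovery also appears in the cost of learning. It would be useful to prove Theorem 3 for learners that can read the domain specification, under a standard complexity assumption. Finally, our teacher fills the sheets at random. A teacher who knows which subproblems will share work could group them on purpose, and it is open how small such sheets can be.
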